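\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{rmk}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\hi}{\mathcal H}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\g}{\mathbf g}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\title{Minimal time for null boundary controllability of a heat equation with an analytic surface mass under a thin layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two heat conducting bodies in $\R^d$, $d\ge2$, one enclosing the other, joined along an analytic hypersurface which carries an analytic mass density. A Dirichlet or Neumann control acts on the whole outer boundary. When the outer body is a sufficiently thin layer in the $C^2$ sense, we show that the minimal time of null controllability is positive and finite, and we compute it exactly in terms of geodesics of the interface continued to imaginary time. Without the thinness condition, controllability can fail in every time. This happens on the sphere for analytic densities arbitrarily close to a constant.
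\end{abstract}

\section{Introduction}

The question treated in this article is how long a boundary control takes to bring to zero the temperature of two bodies joined by a massive surface. Let $d\ge2$ and let $\omega_1\Subset\Omega$ be smooth bounded domains in $\R^d$. Assume that $\Gamma=\partial\omega_1$ is connected, with outer unit normal $\nu$, and put $\omega_2=\Omega\setminus\overline{\omega_1}$ and $\Sigma=\partial\Omega$. Given a mass density $\mu>0$ on $\Gamma$, the system is
\begin{equation}\label{sys}
\begin{cases}
\dot u-\Delta u=0, & t>0,\ x\in\omega_1\cup\omega_2,\\
\mu\dot z=\partial_\nu u^+-\partial_\nu u^-, & t>0,\ x\in\Gamma,\\
u^+=u^-=z, & t>0,\ x\in\Gamma,
\end{cases}
\end{equation}
with the Dirichlet control
\begin{equation}\label{dir}
u=f,\qquad t>0,\ x\in\Sigma,
\end{equation}
or the Neumann control
\begin{equation}\label{neu}
\partial_nu=f,\qquad t>0,\ x\in\Sigma.
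\end{equation}
Here $u^-$ and $u^+$ are the temperatures in $\omega_1$ and $\omega_2$, $z$ is the temperature of the interface, and $n$ is the inner unit normal of $\Sigma$. Initial states belong to $\hi=L^2(\Omega)\times L^2(\Gamma)$. The system is \emph{null controllable in time $T$} if each of them is driven to zero at time $T$ by some $f\in L^2((0,T)\times\Sigma)$.

The one-dimensional version of \eqref{sys} consists of two rods and a point mass. Hansen and Martinez derived it as the limit of a thin heavy segment \cite{HM1} and proved that it is null controllable in every positive time with either control \cite{HM2}. Variable coefficients and several masses are treated in \cite{BB,AB}. In higher dimensions, controllability in every time holds without the mass \cite{LR,FI}. It also holds for related models in which heat diffuses along the interface \cite{LLR} or along a massive boundary \cite{MMS}. Those proofs use the surface diffusion, which is absent from \eqref{sys}.

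At high tangential frequencies the interface behaves like the first order equation $\mu\dot z+2\sqrt{-\Delta_\Gamma}\,z=0$. Koenig \cite{Ko} found complex analytic obstructions to controlling such equations. They are related to the minimal times of Grushin type equations; see \cite{BCG} and the recent results on surfaces in \cite{BHT}. We know of no published result that gives the minimal time for \eqref{sys} with a general analytic interface.

To state the answer, let $\Gamma$ and $\mu$ be real analytic, and give $\Gamma$ the metric
\[
\g=\frac{\mu^2}{4}\,|dx|^2 .
\]
Near $\Gamma$, each point of the complexification $\Gamma_\C\subset\C^d$ is uniquely of the form $\exp_x(iv)$, where $v\in T_x\Gamma$ is small and $\exp$ is the continued exponential map of $\g$. The \emph{Grauert tube function} is defined by $\rho(\exp_x(iv))=|v|_\g$; see \cite{GS,LS}. Suppose that
\begin{equation}\label{layer}
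\Sigma=\{x+h(x)\nu(x):x\in\Gamma\},\qquad h\in C^\infty(\Gamma),\quad h>0,
\end{equation}
with $\|h\|_{C^2}$ small. For $p\in\Sigma$ and $\eta\in T_p\Sigma$ with $|\eta|\le1$, the complex line $p+\C\,(n(p)+i\eta)$ meets $\Gamma_\C$ at exactly one point $\zeta(p,\eta)$ near $p$. Set
\begin{equation}\label{Tstar}
T_*=\max\{\rho(\zeta(p,\eta)):\ p\in\Sigma,\ \eta\in T_p\Sigma,\ |\eta|\le1\}.
\end{equation}
We prove two theorems.

\begin{thm}\label{main}
Let $d\ge2$ and let $\Gamma$ and $\mu>0$ be real analytic. There is $\delta_0=\delta_0(\Gamma,\mu)>0$ such that the following holds whenever $\Sigma$ is given by \eqref{layer} with $\|h\|_{C^2}\le\delta_0$. With either control \eqref{dir} or \eqref{neu}, system \eqref{sys} is null controllable in every time $T>T_*$ and in no time $T<T_*$. Moreover,
\begin{equation}\label{first}
T_*=\tfrac12\max_\Gamma(\mu h)\,\big(1+O(\|h\|_{C^2})\big).
\end{equation}
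\end{thm}

The case $T=T_*$ is not decided here. The second theorem shows that the restriction on the layer cannot be dropped.

\begin{thm}\label{never}
Let $d\ge2$, let $\Gamma$ be the unit sphere, and let $\Omega$ contain the closed ball $\{|x|\le R\}$, where $R>1$. Let $N$ be an integer with $a=R^{-N}\le1/2$, and let
\[
\mu(x)=\frac1{1+a^2-2a\cos(N\arccos x_1)} .
\]
With either control, system \eqref{sys} is not null controllable in any time.
\end{thm}

These densities are analytic, since $\cos(N\arccos x_1)$ is a polynomial, and they tend to $1$ in $C^\infty(\Gamma)$ as $N\to\infty$. So for a thin spherical layer an arbitrarily small change of the uniform mass turns a finite minimal time into an infinite one.

The proofs rest on the growth of eigenfunctions in the complex domain. In Section \ref{prelim} we show that on $\Gamma_\C$ this growth has the exact exponential rate $\rho$. In Section \ref{proofs} we construct controls by solving a Cauchy problem from $\Gamma$ towards $\Sigma$, and we obtain the negative results by comparing eigenfunctions with reachable states. The use of a sideways Cauchy problem with Gevrey cutoffs goes back to Littman \cite{Li}. Holomorphic extension of reachable states of the ordinary heat equation is studied in \cite{MRR,SW}.

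\section{Preliminaries}\label{prelim}

Let $\delta_\Gamma$ be the surface measure on $\Gamma$ and $m=dx+\mu\delta_\Gamma$. Then \eqref{sys} reads $m\dot u=\Delta u$, and $\hi=L^2(\Omega,m)$. An $H^1$ function is identified with the pair formed by itself and its trace. The uncontrolled system is generated by the self-adjoint operator associated with the form $\int|\nabla u|^2dx$ on $H^1_0(\Omega)$ or on $H^1(\Omega)$. Elements of its domain are $H^2$ near $\Sigma$.

Transposition therefore gives a unique solution $u\in L^2(0,T;\hi)$ of the controlled system, continuous in time with values in the dual of the form domain. It depends continuously on the initial state and on $f$, also in $L^2(0,T;H^1_{\rm loc}(\Omega))$. If the system is null controllable in time $T$, the closed graph theorem provides controls with $\|f\|\le C\|u(0)\|_\hi$. We allow complex valued solutions.

We use the eigenfunctions of a larger body. Fix a ball $B$, centered at the origin, which contains $\overline\Omega$ and all points within distance $2$ of $\omega_1$. In Theorem \ref{main} we take $\delta_0<1$, so that $B$ may be chosen to depend only on $\Gamma$. Let $\varphi_j\in H^1_0(B)$ be a real orthonormal basis of $L^2(B,m)$ with $-\Delta\varphi_j=\la_j\varphi_jm$, and put $z_j=\varphi_j|_\Gamma$. With brackets denoting the outer value minus the inner value,
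\begin{equation}\label{eig}
\Delta\varphi_j=-\la_j\varphi_j\ \text{ off }\Gamma,\qquad [\partial_\nu\varphi_j]=-\la_j\mu z_j .
\end{equation}
By elliptic regularity, the inverse of this operator gains at least one derivative on $\Gamma$ and on each side of it. Hence every $C^l$ norm of $\varphi_j^\pm$ is bounded by a power of $\la_j$. Some power of the inverse is Hilbert--Schmidt, so $\#\{j:\la_j\le\Lambda\}$ grows at most polynomially.

\subsection{Complex geometry of the interface}

The nearest point projection $\pi$ onto $\Gamma$ and the signed distance $y$, positive outside $\omega_1$, extend holomorphically to a neighborhood of $\Gamma$ in $\C^d$. There $\Gamma_\C=\{y=0\}$, and $(\zeta,y)\mapsto\zeta+y\nu(\zeta)$ gives holomorphic coordinates in which
\begin{equation}\label{fermi}
\Delta=\partial_y^2+\sum g^{kl}(\zeta,y)\partial_k\partial_l+\text{first order terms}.
\end{equation}
Write $\Gamma_r=\{\rho<r\}$, where $r$ is always small. For $w\in\C^d$ write $w^2=\sum w_k^2$.

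A unit speed geodesic $\gamma$ of $\g$ extends holomorphically to the strip $|\Im t|<r$, and $\rho(\gamma(t))=|\Im t|$. At $\zeta=\gamma(i\rho)$ with $\rho>0$, consider the complex covector $\xi=\g(\dot\gamma,\cdot)$, which is uniformly bounded. We have
\begin{equation}\label{eik}
d\rho=\Im\xi,\qquad \sum g^{kl}(\zeta,0)\xi_k\xi_l=\mu(\zeta)^2/4 .
\end{equation}
The second identity is $\g(\dot\gamma,\dot\gamma)=1$. For the first, any variation of $\zeta$ has the form $J+i\rho'\dot\gamma$, where $J$ is the Jacobi field of a real family of unit speed geodesics. By the Gauss lemma, $\g(J,\dot\gamma)$ is a real constant for real $t$, and hence for complex $t$.

\begin{lemma}\label{geom}
Let $\Sigma$ be given by \eqref{layer} with $\delta=\|h\|_{C^2}$ small. For $p=x+h(x)\nu(x)$ and complex tangent vectors $\eta$ at $p$ with $|\eta|\le2$, the equation $y(p+\alpha(n+i\eta))=0$ has exactly one root $\alpha$ in a fixed small disc about $0$. Put $\zeta(p,\eta)=p+\alpha(n+i\eta)$.
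\begin{enumerate}
\item[(i)] The root is holomorphic in $\eta$, it is real for imaginary $\eta$, and $\alpha=h(x)(1+O(\delta))$.
\item[(ii)] If $\eta$ is real and $|\eta|<1$, then $(\zeta(p,\eta)-p')^2\notin(-\infty,0]$ for all $p'\in\Sigma$.
\item[(iii)] Let $e\in\C^d$ with $|e|\le2$, and let $e_p=e-(e\cdot n(p))n(p)$. The map $x\mapsto\zeta(p,e_p)-x$ has norm $O(\delta)$ in $C^1(\Gamma)$.
\end{enumerate}
The implied constants depend only on $\Gamma$.
\end{lemma}

\begin{proof}
Since $n(p)=-\nu(x)+O(\delta)$, the equation reads $h(x)-\alpha(1+O(\delta))+O(\alpha^2)=0$. This gives the existence and uniqueness of the root, and (i).

For (ii), use $2n(p)\cdot(p'-p)\le C|p'-p|^2$ on $\Sigma$ to obtain
\[
\Re\frac{(\zeta-p')^2}{\alpha}=\Re\frac1\alpha\,|p'-p|^2-2n\cdot(p'-p)+(1-|\eta|^2)\Re\alpha>0 .
\]
As $\Re(1/\alpha)>0$, the numerator cannot belong to $(-\infty,0]$.

For (iii), differentiate $y(x+h\nu+\alpha(n+ie_p))=0$ along $\Gamma$. The field $n+ie_p$ is bounded in $C^1$, and $\nabla y=\nu(x)+O(\delta)$ at the point in question. Therefore $\nabla_\Gamma\alpha=O(\delta)$, which gives (iii).
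\end{proof}

For real $\eta$, part (i) gives $\Im\zeta=h(x)(\eta+O(\delta))$. Also $\rho(\zeta)=\frac12\mu(x)|\Im\zeta|(1+O(\delta))$. This proves \eqref{first}.

\subsection{The Cauchy problem from the interface}

Let $E_sg$ denote the solution of
\[
\Delta v=sv,\qquad v|_\Gamma=0,\qquad \partial_yv|_\Gamma=g .
\]

\begin{lemma}\label{CK}
For each small $r>0$ there are a neighborhood $W$ of $\Gamma$ in $\C^d$ and a constant $C$ such that, for all $s\in\C$:
\begin{enumerate}
\item[(i)] If $g$ is bounded and holomorphic on $\Gamma_r$, then $E_sg$ is holomorphic on $W$, entire in $s$, and bounded by $Ce^{C\sqrt{|s|}}\sup|g|$.
\item[(ii)] An $L^2$ solution of $\Delta w=sw$ in the real collar $\{|y|<r\}$ extends holomorphically to $W$, with the bound $Ce^{C\sqrt{|s|}}\|w\|_{L^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiplication by $\cos(\sigma\sqrt s)$ turns a solution into a harmonic function of $(x,\sigma)$, $|\sigma|<1$. Then (ii) follows from the interior estimates for harmonic functions. Part (i) follows from the linear Cauchy--Kovalevskaya theorem, whose domain of existence and bound are uniform for data bounded on a fixed complex domain \cite[Section 9.4]{Ho}.
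\end{proof}

On $\Sigma$ the solution depends on much less of the data. This is where $T_*$ enters. The proof moves the cycle of integration in Hadamard's formula for the wave equation, in the manner of Leray.

\begin{prop}\label{had}
Fix $r$, and let $\delta$ be small in terms of $\Gamma$, $\mu$ and $r$. For each $\ep>0$ with $T_*+\ep<r$ there is $C$ such that
\[
\sup_\Sigma\big(|E_sg|+|\nabla E_sg|\big)\le Ce^{C\sqrt{|s|}}\sup_{\Gamma_{T_*+\ep}}|g|
\]
for all $s\in\C$ and all bounded holomorphic $g$ on $\Gamma_r$.
\end{prop}

\begin{proof}
Let $v$ be $E_sg$ or one of its Cartesian first derivatives, and let $p\in\Sigma$. For small $\delta$, $v$ is holomorphic in the complex ball of radius $8\delta$ about $p$. The function
\[
V(t,X)=v(p+tn+iX),\qquad X\in T_p\Sigma\simeq\R^{d-1},
\]
solves $(\partial_t^2-\Delta_X-s)V=0$. By \cite[Lemma 17.4.2]{Ho}, the forward fundamental solution of this operator is given for $t>0$ and $X=t\eta$ by
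\begin{equation}\label{riesz}
K=\sum_{j\ge0}\frac{s^j\,t^{2j+2-d}}{2^{2j+1}\pi^{d/2-1}j!}\,\chi_+^{j+1-d/2}(1-|\eta|^2).
\end{equation}
Here $\chi_+^\beta(\tau)$ is $\tau_+^\beta$ divided by Euler's gamma function at $\beta+1$, continued analytically in $\beta$.

The current with components $I^0=V\partial_tK-K\partial_tV$ and $I'=K\nabla_XV-V\nabla_XK$ has divergence $v(p)$ times the Dirac mass at the origin. In the variables $(t,\eta)$, put $J^0=t^{d-1}I^0$ and $J'=t^{d-2}(I'-\eta I^0)$. For $0<t<4\delta$ we get
\begin{equation}\label{cons}
\partial_tJ^0+\operatorname{div}_\eta J'=0,\qquad \int J^0(t,\eta)\,d\eta=v(p).
\end{equation}
By \eqref{riesz}, $J^0$ and $J'$ are holomorphic in $0<|t|<4\delta$, with values in distributions of a fixed order supported in $|\eta|\le1$. So \eqref{cons} holds for these complex $t$. Using the Laurent series in $t$, we may substitute for $t$ any smooth function $\tau(\eta)$ with values in the punctured disc. The number
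\[
\int(J^0-\nabla\tau\cdot J')(\tau(\eta),\eta)\,d\eta
\]
is unchanged by deformations of $\tau$. Indeed, by \eqref{cons}, the derivative of the integrand in a direction $\tau_1$ is $-\operatorname{div}_\eta\big(\tau_1(\eta)J'(\tau(\eta),\eta)\big)$.

Deform the constant $h(x)$ linearly into the root $\alpha(\eta)$ of Lemma \ref{geom}. Part (i) of that lemma keeps the deformation in the punctured disc. After the substitution $t=\alpha(\eta)$, the series \eqref{riesz} and those of the first derivatives of $K$ have norms at most $Ce^{C\sqrt{|s|}}$. Thus, for some $l=l(d)$ and uniformly in $p$,
\[
|v(p)|\le Ce^{C\sqrt{|s|}}\max_{|\beta|\le l}\ \sup_{|\eta|\le1}|\partial^\beta v(\zeta(p,\eta))| .
\]
By \eqref{fermi}, each derivative of $E_sg$ on $\Gamma_\C$ is a combination of tangential derivatives of $g$, with coefficients polynomial in $s$. Since $\rho(\zeta(p,\eta))\le T_*$, Cauchy's inequalities finish the proof.
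\end{proof}

\subsection{Spectral analysis in the complex domain}

For Laplace eigenfunctions on an analytic manifold, growth at the rate of the tube function is due to Boutet de Monvel \cite{BdM}. Related estimates for Steklov eigenfunctions are in \cite{GT}. In \eqref{eig} the eigenvalue occurs both in the equation and on the interface, and we argue directly, starting from a rough bound.

\begin{lemma}\label{rough}
The functions $\varphi_j^\pm$ extend holomorphically to a neighborhood of $\Gamma$ in $\C^d$ that is independent of $j$. There $|\varphi_j^\pm|\le Ce^{2\la_j}$.
\end{lemma}

\begin{proof}
For $\sigma\in\R^2$, the function $\Phi=\varphi_j(x)e^{\la_j(\sigma_1+i\sigma_2)}$ satisfies
\[
(\Delta_x+\Delta_\sigma+\partial_{\sigma_1})\Phi^\pm=0,\qquad[\Phi]=0,\qquad[\partial_y\Phi]+\mu\,\partial_{\sigma_1}\Phi=0 .
\]
This problem does not depend on $j$. Reflecting $\Phi^-$ in $y$ turns it into an elliptic boundary problem with analytic coefficients. The complementing condition holds because $-2|\kappa|+i\mu\kappa_{\sigma_1}\ne0$ for each real tangential covector $\kappa\neq0$. Classical solutions of such problems are analytic up to the boundary \cite[Sections 6.6--6.8]{Mo}.

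Consider the Banach space of solutions that are $C^3$ on each closed side of a fixed collar times $\{|\sigma|\le1\}$. For $k\in\mathbb N$, take the subset on which $\Phi^\pm(\cdot,0)$ extend to the complex $1/k$-neighborhood of $\Gamma$ with bound $k$. These subsets are convex, balanced, and closed by Montel's theorem, and they cover the space. By Baire's theorem one of them contains a ball about zero. Our $\Phi$ has norm at most $Ce^{2\la_j}$.
\end{proof}

The following maximum principle improves a rough bound to the sharp one. All bounds in it are uniform on the indicated sets.

\begin{lemma}\label{max}
For each small $r>0$ there is $r'\in(0,r)$, depending only on $\Gamma$, $\mu$ and $r$, with the following property. Let $\Lambda_k\to\infty$, $s_k=o(\Lambda_k^2)$ and $\beta\in\{0,1\}$. Let $v_k(\zeta,y)$ be continuous on $\Gamma_r\times(-r,r)$, holomorphic in $\zeta$, and smooth up to $y=0$ on each side, with
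\[
\Delta v_k=s_kv_k\quad(y\ne0),\qquad[\partial_yv_k]=-\beta\Lambda_k\mu v_k+g_k .
\]
Assume that $|v_k|\le e^{C\Lambda_k}$ everywhere, that $|v_k|\le e^{o(\Lambda_k)}$ on $\Gamma\times(-r,r)$, and that $|g_k|\le e^{\Lambda_k(\rho+o(1))}$ on $\Gamma_r$. Then
\[
|v_k(\cdot,0)|\le e^{\Lambda_k(\rho+o(1))}\quad\text{on }\Gamma_{r'} .
\]
\end{lemma}

\begin{proof}
Let $c_0=\frac14\min_\Gamma\mu$. By \eqref{eik} there is $y_0\in(0,r)$ such that, for $0<\rho\le y_0$ and $|y|\le y_0$, the number $\sum g^{kl}(\zeta,y)\xi_k\xi_l$ has a square root $q$ with $\Re q\ge c_0$. At $y=0$ this root is $\mu(\zeta)/2$. Choose $r'$ with $2r'\le y_0$ and $4r'\le c_0y_0$, and put
\[
\varrho=\rho+2r'y^2/y_0^2,\qquad D=\{\varrho\le2r'\}.
\]
Then $D$ is compact and $|\partial_y\varrho|\le c_0$ on $D$. Let $\Theta$ be smooth and nondecreasing, with $\Theta=0$ on $[0,r']$ and $\Theta(2r')>C$. For $\ep>0$ set
\[
\Psi=\ep+(1+\ep)\rho+\Theta(\varrho).
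\]
It suffices to prove that $|v_k|\le e^{\Lambda_k\Psi}$ on $D$ for large $k$.

Suppose not. Along a subsequence, $|v_k|e^{-\Lambda_k\Psi}$ has a maximum larger than $1$ at a point $P_k$, and $P_k\to P\in D$. The choice of $\Theta$ excludes $\varrho(P)=2r'$. The three lines theorem on complexified geodesics gives $|v_k|\le e^{\Lambda_k(C\rho/r+o(1))}$, which excludes $\rho(P)=0$. So $P$ is an interior point near which $\Psi$ is smooth. In local coordinates put
\[
V_k(w,\tau)=v_k\big(P_k+\Lambda_k^{-1}(w,\tau)\big)/v_k(P_k),\qquad(w,\tau)\in\C^{d-1}\times\R .
\]
By maximality and \eqref{eik}, locally uniformly,
\[
|V_k|\le\exp\big(A\Im(\xi\cdot w)+b\tau+o(1)\big),\qquad A=1+\ep+\Theta'(\varrho(P)),\quad|b|<Ac_0 .
\]
Cauchy's inequalities bound the derivatives in $w$. The equation and \eqref{fermi} then bound the first two derivatives in $\tau$ on each side of the rescaled interface. Pass to a subsequence along which $V_k$ converges and the position of this interface tends to some $\tau_\infty\in[-\infty,\infty]$. By Liouville's theorem the limit is $e^{-iA\xi\cdot w}F(\tau)$, where
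\[
F(0)=1,\qquad|F(\tau)|\le e^{b\tau},\qquad F''=A^2q^2F\quad(\tau\ne\tau_\infty).
\]
If $\tau_\infty$ is infinite, then $|b|<A\Re q$ forces $F=0$, a contradiction.

If $\tau_\infty$ is finite, then $P$ lies on $y=0$, so $b=0$ and $q=\mu/2$. Hence $F=F(\tau_\infty)e^{-A\mu|\tau-\tau_\infty|/2}$. The term $g_k$ disappears in the limit because $\Psi\ge\rho+\ep$. The jump condition becomes $A\mu F(\tau_\infty)=\beta\mu F(\tau_\infty)$. Since $A>1\ge\beta$, we again find $F=0$.
\end{proof}

\begin{prop}\label{growth}
There is $r_1=r_1(\Gamma,\mu)>0$ such that:
\begin{enumerate}
\item[(i)] $|z_j|\le e^{\la_j(\rho+o(1))}$ uniformly on $\Gamma_{r_1}$ as $j\to\infty$.
\item[(ii)] If $T>0$ and $|z_j|\le Ce^{\la_jT}$ for all $j$ on a fixed neighborhood of $\zeta_1\in\Gamma_{r_1}$, then $T\ge\rho(\zeta_1)$.
\end{enumerate}
\end{prop}

\begin{proof}
Part (i) follows from \eqref{eig} and Lemmas \ref{rough} and \ref{max}, with $\beta=1$.

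For (ii), suppose that $\rho_1=\rho(\zeta_1)>T$, and write $\zeta_1=\exp_{x_0}(i\rho_1v_0)$. For unit speed geodesics $\gamma$ with initial data near $(x_0,v_0)$, consider
\[
t\longmapsto\la_j^{-1}\log|z_j(\gamma(t))|-\Im t,\qquad0<\Im t<r_1 .
\]
This function is subharmonic, and it is at most $o(1)$ by (i). For large $j$ it is bounded by a fixed negative number on a fixed small disc about $i\rho_1$. By Hopf's lemma, the harmonic measure of that disc in the strip, seen from $i\sigma$, is at least a constant times $\sigma$ for small $\sigma>0$. Hence the function is at most $-c_1\sigma+o(1)$ at $t=i\sigma$, with $c_1>0$.

Take analytic coordinates $x\in\R^{d-1}$ centered at $x_0$, in which $\g(x_0)$ is the identity and $v_0=e_1$. Since $\exp_x(iv)=x+iv+O(|v|^2)$, there are $c\in(0,1)$ and $\sigma_0\in(0,c^2/2]$ such that
\begin{equation}\label{slow}
|z_j(x+i\sigma e_1)|\le e^{\la_j((1-c)\sigma+o(1))},\qquad|x|\le\sigma_0,\quad0\le\sigma\le\sigma_0 .
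\end{equation}
Let $\chi$ be a cutoff supported in $|x|<\sigma_0$ and equal to $1$ near $0$. For large $\Lambda$ define $q_\Lambda$ on $\Gamma$ by
\[
q_\Lambda\,\mu\,dS=\chi(x)e^{i\Lambda x_1-\Lambda x^2}dx .
\]
In the integral $\int q_\Lambda z_j\mu\,dS$, move $x_1$ to $x_1+i\sigma(x)$. Here $\sigma$ is smooth, $0\le\sigma\le\sigma_0$, $\sigma(0)>0$, and $\sigma$ is supported in the interior of $\{\chi=1\}$. If $\la_j\le(1+c)\Lambda$, then \eqref{slow} bounds the new integrand by
\[
\exp\big(-\Lambda(|x|^2+c^2\sigma(x)-\sigma(x)^2)+o(\Lambda)\big)\le e^{-c'\Lambda},\qquad c'>0.
\]
There are only polynomially many such $j$, and $\|q_\Lambda\|_{L^2(\Gamma)}^2\asymp\Lambda^{-(d-1)/2}$. So the projection of $(0,q_\Lambda)\in L^2(B,m)$ onto these eigenfunctions has norm $o(\|q_\Lambda\|)$.

Now let $Q=q_\Lambda e^{-\kappa|y|}$ with $\kappa=\Lambda\mu(x_0)/2$, cut off to a fixed collar of $\Gamma$. In $L^2(B,m)$ it differs from $(0,q_\Lambda)$ by $O(\Lambda^{-1/2})\|q_\Lambda\|$. Its Rayleigh quotient is therefore at least $(1+c-o(1))\Lambda$. On the other hand, direct computation gives
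\[
\int|\nabla Q|^2dx=(1+o(1))\,2\kappa\|q_\Lambda\|^2_{L^2(\Gamma)},\qquad
\int|Q|^2dm=(1+o(1))\,\mu(x_0)\|q_\Lambda\|^2_{L^2(\Gamma)} .
\]
The quotient is thus $(1+o(1))\Lambda$, a contradiction.
\end{proof}

\section{Proof of the controllability results}\label{proofs}

A hat denotes the Laplace transform in time. Given $\ep>0$, fix a function $\vartheta\ge0$ of Gevrey order less than $3/2$, supported in $[0,\ep]$ and with integral $1$. Repeated integration by parts gives
\begin{equation}\label{gev}
|\hat\vartheta(s)|\le Ce^{-|s|^{2/3}+\ep(\Re s)_-},\qquad s\in\C ,
\end{equation}
where $t_-=\max(-t,0)$.

\subsection{Controllability for $T>T_*$}

Let $\ep>0$ be small, with $T_*+5\ep\le T$. For each $j$ we construct a solution $U_j$ of $m\dot U=\Delta U$, defined near $\overline\Omega$ for all real $t$, such that
\begin{equation}\label{Uj}
\begin{gathered}
U_j=e^{-\la_jt}\varphi_j\quad(t\le0),\qquad U_j=0\quad(t\ge2\ep),\\
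\|U_j\|_{L^2((0,2\ep)\times\Sigma)}+\|\nabla U_j\|_{L^2((0,2\ep)\times\Sigma)}\le Ce^{\la_j(T_*+\ep)} .
\end{gathered}
\end{equation}
We drop the index $j$ during the construction. The radii and neighborhoods of $\Gamma$ below depend only on $\Gamma$ and $\mu$, and $\delta_0$ is chosen after them.

\medskip\noindent\emph{Step 1: control without the mass.}
Fix a ball in $B$ at distance more than $1$ from $\omega_1$. The ordinary Dirichlet heat equation on $B$ is null controllable from this ball in time $\ep$, with $L^2$ controls bounded by the $L^2$ norm of the initial state \cite{LR,FI}. Let $Y_1$ be such a trajectory from $\varphi$ to zero, extended by zero outside $[0,\ep]$, and set
\[
Y=1_{t<0}\,e^{-\la t}\varphi+Y_1 .
\]
Away from the control ball, \eqref{eig} gives
\[
m\dot Y-\Delta Y=g\,\delta_\Gamma,\qquad\hat g(s)=\mu\big(s\hat Y_1(s)|_\Gamma-z\big),
\]
where $g$ is a distribution supported in $0\le t\le\ep$. Near $\Gamma$ we have $(s-\Delta)\hat Y_1=\varphi$. Therefore $v_s=(s+\la)\hat Y_1(s)-\varphi$ satisfies there
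\begin{equation}\label{vs}
\Delta v_s=sv_s\ \text{ off }\Gamma,\qquad[v_s]=0,\qquad[\partial_yv_s]=\la\mu z,\qquad\hat g(s)=\mu\,\frac{sv_s|_\Gamma-\la z}{s+\la}.
\end{equation}

\medskip\noindent\emph{Step 2: bounds for the defect $g$.}
We have $\|v_s\|_{L^2}\le C(|s|+\la)e^{\ep(\Re s)_-}$, and $v_s-1_{y>0}E_s(\la\mu z)$ solves $\Delta w=sw$ across $\Gamma$. By Lemmas \ref{CK} and \ref{rough}, the functions $v_s^\pm$ extend to a fixed complex neighborhood of $\Gamma$. The extensions are entire in $s$ and bounded by
\begin{equation}\label{crude}
Ce^{C\la+C\sqrt{|s|}+\ep(\Re s)_-}.
\end{equation}
Since $v_{-\la}=-\varphi$, the singularity in \eqref{vs} at $s=-\la$ is removable. So $\hat g$ is entire with values in the bounded holomorphic functions on a fixed tube, and it also obeys a bound of the form \eqref{crude}.

Let $s$ be imaginary with $|s|\le\la^{7/4}$. Elliptic regularity bounds $v_s$ on a real collar by a power of $\la$. By Proposition \ref{growth}(i), Lemma \ref{max} applies with $\beta=0$ along any sequence of such pairs $(\la,s)$ with $\la\to\infty$. Also $|\hat g|\le|\mu|(|v_s|+|z|)$ for imaginary $s$. Hence, on a fixed tube $\Gamma_{r_2}$,
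\begin{equation}\label{fine}
|\hat g(s)|\le e^{\la(\rho+o(1))}\qquad\text{uniformly for }s\in i\R,\ |s|\le\la^{7/4}.
\end{equation}

\medskip\noindent\emph{Step 3: removing the defect.}
Take $\delta_0$ so small that $T_*<r_2/2$, that Proposition \ref{had} applies with $r=r_2$, and that the corresponding set $W$ of Lemma \ref{CK} contains $\overline{\omega_2}$. We may assume $\ep<r_2/2$. Let $Z=0$ in $\omega_1$, and for $y\ge0$ let
\[
Z(t)=\frac1{2\pi i}\int_{i\R}e^{st}\,\hat\vartheta(s)\,E_s\hat g(s)\,ds .
\]
By \eqref{gev}, \eqref{crude} and the Paley--Wiener theorem, $Z$ is smooth in time and supported in $0\le t\le2\ep$. It vanishes on $\Gamma$, so the mass does not act on it, and $m\dot Z-\Delta Z=-(\vartheta*g)\delta_\Gamma$. Consequently
\[
U=(\vartheta*Y+Z)/\hat\vartheta(-\la)
\]
solves the homogeneous equation and has the first two properties in \eqref{Uj}. Note that $\hat\vartheta(-\la)\ge1$.

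The contribution of $\vartheta*Y$ to the norms in \eqref{Uj} is at most $C\la^Ce^{\la\ep}$, by parabolic regularity for the initial state $\varphi\in H_0^1(B)$. In the integral for $Z$, the range $|s|\le\la^{7/4}$ contributes at most $Ce^{\la(T_*+\ep)}$, by \eqref{fine} and Proposition \ref{had} with $\ep/2$. In the remaining range $\la<|s|^{4/7}$. Since $4/7<2/3$, its contribution is bounded independently of $\la$, by \eqref{gev} and \eqref{crude}. This proves \eqref{Uj}.

\medskip\noindent\emph{Step 4: summation.}
After a time $\ep$ with zero control, any state belongs to $H^1(\Omega)$. Restart the clock and extend this state to $\sum c_j\varphi_j\in H^1_0(B)$. With $t_0=T_*+2\ep$, consider
\[
\sum_jc_je^{-\la_jt_0}U_j(t-t_0).
\]
Each partial sum solves \eqref{sys} and vanishes for $t\ge t_0+2\ep$. Its Dirichlet and Neumann traces on $\Sigma$ converge in $L^2$. On $(0,t_0)$ this holds because the series is the free evolution in $B$ of an $H^1_0$ state. On $(t_0,t_0+2\ep)$ it follows from \eqref{Uj} and $\sum|c_j|e^{-\ep\la_j}<\infty$. By continuous dependence, the limit of either trace is a null control. The total time used is $T_*+5\ep\le T$.

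\subsection{Lack of controllability for $T<T_*$}

For $\Re s=1$ and $F\in L^2(\R^d)$, let $\mathcal R_sF\in H^1(\R^d)$ be the solution of $(sm-\Delta)u=F$. The following lemma makes no thinness assumption and covers both controls.

\begin{lemma}\label{rep}
Suppose that \eqref{sys} is null controllable in time $T$. Let $\ep>0$ and $\omega_1\Subset\Omega'\Subset\Omega$. There are functions $F_j(s)\in L^2(\R^d)$, supported in $\overline\Omega\setminus\Omega'$, such that
\[
z_j=\int_{\Re s=1}(\mathcal R_sF_j(s))|_\Gamma\,ds,\qquad
\int_{\Re s=1}e^{|s|^{3/5}}\|F_j(s)\|_{L^2}\,|ds|\le Ce^{\la_j(T+\ep)} .
\]
\end{lemma}

\begin{proof}
Let $u_j$ be a trajectory from $\varphi_j|_\Omega$ to zero, with control bounded independently of $j$, extended by zero for $t>T$. Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $\Omega'$, and put $w_j=\chi(e^{-\la_jt}\varphi_j-u_j)$. Then $w_j(0)=0$ and $m\dot w_j-\Delta w_j=H_j$ in $\R^d$. The sources $H_j$ are supported in $\overline\Omega\setminus\Omega'$ and bounded in $L^2(\R_+\times\R^d)$. Thus $\hat w_j(s)=\mathcal R_s\hat H_j(s)$.

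For $t\ge T$ we have $w_j|_\Gamma=e^{-\la_jt}z_j$. Hence $(\vartheta*w_j)(T+\ep)|_\Gamma=b_jz_j$ with $b_j\ge e^{-\la_j(T+\ep)}$. Laplace inversion gives the formula, with
\[
F_j(s)=(2\pi ib_j)^{-1}e^{s(T+\ep)}\hat\vartheta(s)\hat H_j(s).
\]
The estimate follows from \eqref{gev}, Plancherel's theorem and the Cauchy--Schwarz inequality.
\end{proof}

In the setting of Theorem \ref{main}, suppose that the system is null controllable in a time $T<T_*$. Choose $p_1\in\Sigma$, a real vector $e\in T_{p_1}\Sigma$ with $|e|<1$, and $\ep>0$, such that $\zeta_1=\zeta(p_1,e)$ satisfies $\rho(\zeta_1)>T+\ep$. We continue the formula of Lemma \ref{rep} to $\zeta_1$ by a complex deformation, following the idea of Aguilar and Combes \cite{AC}.

For $x\in\Gamma$ and $p=x+h(x)\nu(x)$, put
\[
\Phi_{\theta,c}(x)=\pi\big(\zeta(p,\theta e_p)+c\big).
\]
The parameter $(\theta,c)$ ranges over a small convex neighborhood $\mathcal U$ of $[0,1]\times\{0\}$ in $\C\times\C^d$. By Lemma \ref{geom}, for small $\delta_0$ we can choose $\mathcal U$ and $\Omega'$ so that the following hold.
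\begin{enumerate}
\item[(a)] $\Phi_{\theta,c}$ is holomorphic in the parameter, takes values in $\Gamma_{r_1}$, and is within $C\delta_0$ of the identity in $C^1(\Gamma)$.
\item[(b)] $\Phi_{\theta,c}$ takes values in $\Gamma$ when $(\theta,c)\in\mathcal U_0:=\mathcal U\cap(i\R\times\R^d)$.
\item[(c)] The numbers $(\Phi_{\theta,c}(x)-x')^2$, with $x\in\Gamma$ and $x'\in\overline\Omega\setminus\Omega'$, stay in a compact subset of $\C\setminus(-\infty,0]$.
\end{enumerate}

Let $\Re s=1$ and let $F$ be supported in $\overline\Omega\setminus\Omega'$. Write
\begin{equation}\label{split}
\mathcal R_sF=w+v,\qquad w=(s-\Delta)^{-1}F,\qquad(sm-\Delta)v=-s\mu w\,\delta_\Gamma .
\end{equation}
The kernel of $(s-\Delta)^{-1}$ is a constant times $(\sqrt s/\varrho)^{d/2-1}K_{d/2-1}(\sqrt s\,\varrho)$, where $\varrho=\sqrt{(x-x')^2}$ and $K_{d/2-1}$ is the modified Bessel function. By (c), $w\circ\Phi_{\theta,c}$ is holomorphic on $\mathcal U$ and bounded by $Ce^{C\sqrt{|s|}}\|F\|$.

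To treat $v$, extend $\Phi_{\theta,c}-\mathrm{id}$ to $\R^d$ by a fixed bounded extension operator from $C^1(\Gamma)$ to $C^1_c(\R^d)$ which preserves real functions. For parameters in $\mathcal U_0$, this makes $\Phi=\Phi_{\theta,c}$ a diffeomorphism of $\R^d$ that maps $\Gamma$ onto itself. Then $\tilde v=v\circ\Phi$ satisfies
\begin{equation}\label{form}
\int G\nabla\tilde v\cdot\nabla\bar\psi\,dx+s\int J\tilde v\bar\psi\,dx+s\int_\Gamma M\tilde v\bar\psi\,dS=-s\int_\Gamma M\,(w\circ\Phi)\,\bar\psi\,dS
\end{equation}
for all $\psi\in H^1(\R^d)$, where
\[
J=\det D\Phi,\qquad G=J\,(D\Phi^tD\Phi)^{-1},\qquad M=(\mu\circ\Phi)\sqrt{\det(D_\Gamma\Phi^tD_\Gamma\Phi)} .
\]
By (a), these coefficients are holomorphic on all of $\mathcal U$ and are within $O(\delta_0)$ of $1$, the identity matrix and $\mu$, respectively. Multiply the left side of \eqref{form} by $e^{-i(\arg s)/2}$ and take $\psi=\tilde v$. For small $\delta_0$, its real part is at least
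\[
\tfrac12\Big(\int|\nabla\tilde v|^2dx+|s|\int|\tilde v|^2dm\Big).
\]
By the Lax--Milgram theorem, \eqref{form} has a unique solution for each parameter in $\mathcal U$. This solution is holomorphic in the parameter, and $\|\tilde v\|_{L^2(\Gamma)}\le C\|w\circ\Phi\|_{L^2(\Gamma)}$.

Thus $(\mathcal R_sF)\circ\Phi_{\theta,c}$ extends from $\mathcal U_0$ to a holomorphic $L^2(\Gamma)$-valued function on $\mathcal U$, bounded by $Ce^{C\sqrt{|s|}}\|F\|$. The function $z_j\circ\Phi_{\theta,c}$ is also holomorphic on $\mathcal U$, and $\mathcal U_0$ is a set of uniqueness. Lemma \ref{rep} now gives
\[
\|z_j\circ\Phi_{\theta,c}\|_{L^2(\Gamma)}\le Ce^{\la_j(T+\ep)},\qquad(\theta,c)\in\mathcal U .
\]
Set $\theta=1$, square, and integrate over $c$ in a small complex ball. Restricting $x$ to a small neighborhood of $\pi(p_1)$, we obtain the same bound for the $L^2$ norm of the holomorphic function $z_j\circ\pi$ on a ball about $\zeta_1$ in $\C^d$. By the mean value inequality, $|z_j|\le Ce^{\la_j(T+\ep)}$ near $\zeta_1$. This contradicts Proposition \ref{growth}(ii) and completes the proof of Theorem \ref{main}. \qed

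\subsection{Lack of controllability in every time}

We now prove Theorem \ref{never}. Let $Y_k$ be the real normalized spherical harmonic of degree $k$ which depends only on $x_1$ and has positive leading coefficient. The Gegenbauer recurrence is $x_1Y_k=a_{k+1}Y_{k+1}+a_kY_{k-1}$, with $a_k=\frac12+O(k^{-2})$. Hence multiplication by $1/\mu$ acts on these harmonics by a symmetric matrix $P\ge(1-a)^2$, with $P_{kl}=0$ for $|k-l|>N$ and
\begin{equation}\label{P}
P_{kl}=(1+a^2)\delta_{kl}-a\,\delta_{|k-l|,N}+O(k^{-2}).
\end{equation}
Suppose that the system is null controllable in some time $T$.

\medskip\noindent\emph{Step 1: a consequence of controllability.}
We claim that for each $b\in(1/R,1)$,
\begin{equation}\label{coef}
\Big|\int_\Gamma\mu z_jY_k\,dS\Big|\le C_b\,b^ke^{\la_j(T+1)}\qquad\text{for all }j,k.
\end{equation}
Choose $\Omega'$ containing $\{|x|\le R\}$. For $\Re s=1$ and $F$ supported outside $\Omega'$, use the splitting \eqref{split}. Let $\psi_k$ and $w_k$ be the coefficients of $\mu\mathcal R_sF$ and of $w$ against $Y_k$ on $\Gamma$. Then
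\[
(P\psi)_k+sS_k\psi_k=w_k,
\]
where $S_kY_k$ is the trace of $e_k=(s-\Delta)^{-1}(Y_k\delta_\Gamma)$. The equation for $e_k$ gives $sS_k=s\|\nabla e_k\|^2+|s|^2\|e_k\|^2$, so $\Re(sS_k)\ge0$.

For $|x|\le R$, the $Y_k$ component of $w$ is a multiple of $|x|^k\prod_i(1+s|x|^2/\tau_i^2)$, where the $\tau_i$ are the positive zeros of the Bessel function of order $k+d/2-1$. The modulus of the product increases with $|x|$. Since $\|w\|_{H^1}\le C\|F\|$, it follows that $|w_k|\le CR^{-k}\|F\|$.

Let $\mathsf D$ be the diagonal matrix with entries $b^{-\min(\max(k,k_1),k_2)}$, where $k_1<k_2$. By \eqref{P} and Schur's test, the symmetric part of $\mathsf DP\mathsf D^{-1}$ differs from $P$ in norm by at most
\[
2a\big(\cosh(N\log b)-1\big)+Ck_1^{-2}.
\]
For large $k_1$ this is less than $2a(\cosh(N\log R)-1)=(1-a)^2$. Therefore $\|\mathsf D\psi\|_{\ell^2}\le C_b\|\mathsf Dw\|_{\ell^2}\le C_b'\|F\|$, uniformly in $k_2$ and $s$. Letting $k_2\to\infty$ and applying Lemma \ref{rep} proves \eqref{coef}.

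\medskip\noindent\emph{Step 2: choice of an eigenfunction.}
For large $\ell$, cut off $Y_\ell e^{-\ell|y|}$ to a fixed collar. The resulting function has Dirichlet integral $O(\ell)$ and is within $O(\ell^{-1/2})$ of $(0,Y_\ell)$ in $L^2(B,m)$. So a fixed fraction of the norm of $(0,Y_\ell)$ is carried by eigenvalues at most $C\ell$. There are polynomially many of these. Hence there is an eigenpair $(\la,\varphi)$, with trace $z$, whose coefficients $\psi_k=\int\mu zY_k\,dS$ satisfy
\[
|\psi_\ell|\ge\ell^{-C},\qquad\la\le C\ell .
\]
Lemma \ref{rough} and the exponential decay of the harmonic coefficients of analytic functions give $|\psi_\ell|\le Ce^{2\la-c\ell}$. Thus also $\la\ge c\ell$, with a new $c>0$.

Let $k\ge\ell$. Among functions $f(|x|)Y_k(x/|x|)\in H^1_0(B)$ with $f(1)=1$, the minimum of the Dirichlet integral is $2k+O(1)$. Subtracting $\la$ times the squared $L^2(dx)$ norm changes this form by a factor $1+O(\la/k^2)$. By \eqref{eig}, the $Y_k$ component of $\varphi$ is $(P\psi)_k$ times the minimizer of the new form. The jump condition in \eqref{eig} therefore gives, for large $\ell$,
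\begin{equation}\label{beta}
(P\psi)_k=\beta_k\psi_k,\qquad\frac\la{3k}\le\beta_k\le\frac\la k,\qquad k\ge\ell .
\end{equation}

\medskip\noindent\emph{Step 3: the recurrence.}
Put $X_k=R^k\psi_k$. By \eqref{P} and \eqref{beta},
\[
X_{k-N}=(1+a^2-\beta_k)X_k-a^2X_{k+N}+\varepsilon_k,\qquad|\varepsilon_k|\le Ck^{-2}\max_{|l-k|\le N}|X_l| .
\]
In terms of $A_k=X_k-a^2X_{k+N}$ and $B_k=X_k-X_{k+N}$, this becomes
\[
A_{k-N}=A_k-\beta_kX_k+\varepsilon_k,\qquad B_{k-N}=a^2B_k-\beta_kX_k+\varepsilon_k,\qquad X_k=\frac{A_k-a^2B_k}{1-a^2}.
\]
The quantity $L_k=\max(|A_k|,|B_k|)$ is comparable to $|X_k|+|X_{k+N}|$. Since $a\le1/2$, the formulas above give
\[
L_{k-N}\le(1-\beta_k)L_k+|\varepsilon_k|\qquad\text{whenever }\beta_k\le1/4 .
\]
Let $M_i$ be the maximum of $L_k$ over $\ell+iN\le k<\ell+(i+1)N$. On this block $|\varepsilon_k|\le Ck^{-2}(M_{i-1}+M_i)$ for $i\ge1$. For large $\ell$ the errors can be absorbed, and there is a constant $C_1$ such that
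\[
M_{i-1}\le CM_i\quad(i\ge1),\qquad M_{i-1}\le(1-c\ell/i)M_i\quad(i\ge C_1\ell).
\]
For each integer $K>C_1$ it follows that $M_0\le e^{C\ell}K^{-c\ell}M_{K\ell}$, with $C$ and $c>0$ independent of $K$.

For large $K$ we may apply \eqref{coef} with $b=e^{1/K}/R$. It gives $|X_k|\le C_Ke^{k/K+\la(T+1)}$, and so $M_{K\ell}\le C_Ke^{C(T+1)\ell}$. Altogether,
\[
\ell^{-C}\le|X_\ell|\le C_K\big(e^{C(T+1)}K^{-c}\big)^\ell .
\]
Fix $K$ so large that the number in parentheses is less than $1$, and let $\ell\to\infty$. This contradiction proves Theorem \ref{never}. \qed

\begin{rmk}
For concentric spheres of radii $1$ and $R$, with $R$ close to $1$ and $\mu$ constant, the maximum in \eqref{Tstar} is attained at $|\eta|=1$, where $\alpha=\sinh\log R$. This gives $T_*=\frac\mu2\log R$.

For a general interface and constant thickness $h$, let $\mathrm{II}$ be the second fundamental form of $\Gamma$, taken positive on spheres, and let $\kappa_{\min}$ be its least eigenvalue. Then $\alpha=h-\frac12\mathrm{II}(\eta,\eta)h^2+O(h^3)$, and \eqref{Tstar} yields
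\[
T_*=\max_{x\in\Gamma}\frac{\mu(x)}2\Big(h-\frac{\kappa_{\min}(x)}2h^2\Big)+O(h^3).
\]
To second order, the geometry therefore enters through the least principal curvature alone.
\end{rmk}

\end{document}
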